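# The Optimal DKW Inequality for Decision Thresholds under Human-Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

When an AI model's confidence is aligned with that of a decision-maker, the optimal policy applies one threshold to the AI confidence at each of the $K$ levels of human confidence. Recent work analyzes the learning of such policies through a $K$-threshold extension of the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. We determine how far this extension can be improved. We first show that, even on perfectly aligned instances, no bound valid for all sample sizes can beat the tail of a certain Brownian functional. We compute this tail up to universal factors. We then prove a matching upper bound: with $n$ samples, the true tail is at most $1+o(1)$ times the Brownian tail. The $o(1)$ depends on $n$ alone, and not on the number of levels, their probabilities, or the size of the deviation. It cannot be removed at any $n$, already for $K=2$. For example, when $\lambda\ge K$, the worst-case probability of an error larger than $\lambda/\sqrt n$ is within universal factors of $K^{-1/2}(8\lambda^2/K)^{K-1}e^{-2\lambda^2}$.

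## 1 Introduction

A decision-maker assisted by an AI model has to learn how much AI confidence justifies a positive decision. The answer generally depends on how confident the decision-maker already was. Under the alignment condition of Corvelo Benz and Gomez-Rodriguez (2023), one threshold per level of human confidence suffices.

Corvelo Benz, Straitouri and Gomez-Rodriguez (2026), henceforth CSG, study how to learn these thresholds. They prove that, with $K$ levels and $n$ samples, the uniform estimation error over threshold policies exceeds $\lambda/\sqrt n$ with probability at most
$$\exp\big(-\lambda^2/(4c_2\sqrt K)\big)\qquad\text{for }\lambda>c_1\sqrt K,\tag{1}$$
where $c_1,c_2$ are unspecified constants.

For $K=1$, the best one-sided inequality is known. The finite-sample tail never exceeds its Gaussian limit $e^{-2\lambda^2}$ (Dvoretzky et al., 1956; Massart, 1990; Reeve, 2024). This paper finds the counterpart for every $K$.

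**Our contributions.** We first give perfectly aligned instances that realize a Brownian lower bound. We also give examples showing that exact domination by the Gaussian limit fails at every sample size (Theorem 1). We then evaluate the lower bound up to universal factors (Theorem 2). Our main result shows that it is also an upper bound, up to a factor that depends only on $n$ and tends to one (Theorem 3). No relation between $n$, $K$ and $\lambda$ is assumed. Finally, we derive an explicit replacement for Eq. 1 and record a correction to a regret bound of CSG.

**Further related work.** The threshold class has VC dimension $K$, and it is routine to remove the $\sqrt K$ from the exponent of Eq. 1 using bounded differences (McDiarmid, 1989). The sharpest general result we know is due to Talagrand (1994). In the tail, it gives a bound of the form $(C/\lambda)(C\lambda^2/K)^Ke^{-2\lambda^2}$. For fixed $K$, the smaller power $\lambda^{2K-2}$ is familiar from multivariate distribution functions (Adler and Brown, 1986), and we claim no novelty for it. These results leave a factor depending on $K$ undetermined, which is exponential in $K$ in Talagrand's bound. Our results remove it.

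Gaussian approximations of empirical suprema (Komlós et al., 1975; Chernozhukov et al., 2014) restrict $K$ and $\lambda$ in terms of $n$. Theorem 3 is a one-sided comparison that also holds where Gaussian approximation is false. In this respect it resembles the dimension-free comparison of Pinelis (1994) for Rademacher sums.

Our proofs use exponential tilting in the style of Bahadur and Ranga Rao (1960), the smoothing method of Stone (1965), the ballot theorem of Takács (1967), and a martingale from Reeve (2024).

## 2 Estimating the Utility of Threshold Policies

We first recall the setting and then bound the estimation error from below. All proofs are in Appendix A.

### 2.1 Threshold Policies under Perfect Alignment

Let $H\in\{1,\dots,K\}$ be the human confidence, with $p_h=P(H=h)>0$. Let $B\in\mathbb R$ be the AI confidence and $Y\in\{0,1\}$ the label. Perfect alignment means that $P(Y=1\mid H=h,B=b)$ is nondecreasing in both arguments.

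A function $\ell:\{1,\dots,K\}\to\mathbb R$ defines the policy $\mathbb I[b>\ell(h)]$. Given a utility $u(a,y)$, write $\mu(\ell)$ for the policy's expected utility and $\bar\mu(\ell)$ for its average utility on $n$ i.i.d. samples. With $P_n$ the empirical distribution, define
$$D_n^\pm=\sup_\ell\ \pm(P_n-P)\big(B\le \ell(H)\big).$$
Eq. 1 concerns $\max(D_n^+,D_n^-)$. Our statements hold for either sign, so two-sided upper bounds cost a factor of two.

CSG express $\bar\mu(\ell)-\mu(\ell)$ through three empirical probabilities. Each is controlled by a statistic $D_n^\pm$, computed from $B$, $B+2Y$ or $B-2Y$.

### 2.2 A Lower Bound on the Estimation Error

Split $[0,1]$ into consecutive closed intervals $I_1,\dots,I_K$ of lengths $p_1,\dots,p_K$. For a standard Brownian bridge $\mathbb B$ and $\lambda\ge0$, let
$$Z_p=\sum_{h=1}^K\max_{s\in I_h}\big(\mathbb B(s)-\mathbb B(\min I_h)\big),\qquad G_p(\lambda)=P(Z_p>\lambda).$$
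Since $Z_p\ge\max\mathbb B$, we have $G_p(\lambda)\ge e^{-2\lambda^2}$, with equality when $K=1$.

**Theorem 1.**

*(a) For every $p$, there is a perfectly aligned instance in which $P(\sqrt nD_n^\pm>\lambda)\to G_p(\lambda)$ for all $\lambda$. This remains true if the supremum is restricted to policies monotone in both confidences. In this instance,*
$$\bar\mu(\ell)-\mu(\ell)=\big(u(0,0)-u(1,0)\big)\,(P_n-P)\big(B\le\ell(H)\big).$$

*(b) For every $n$, there are such an instance with $K=2$ and a $\lambda>0$ for which $P(\sqrt nD_n^\pm>\lambda)>G_p(\lambda)$.*

To evaluate $G_p$, let $\phi$ and $\Phi$ be the standard normal density and distribution function, and set
$$\kappa(\tau)=2\Big(1+\frac\tau4\Big)\Phi\Big(\frac{\sqrt\tau}2\Big)+\sqrt\tau\,\phi\Big(\frac{\sqrt\tau}2\Big),\qquad 
\Lambda(\beta)=\frac{\beta^2}8+\sum_h\log\kappa(\beta^2p_h).$$
We write $\asymp$ for equality up to universal positive factors.

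**Theorem 2.** *For all $K$, $p$ and $\lambda\ge0$,*
$$G_p(\lambda)\asymp\inf_{\beta\ge0}\frac{e^{\Lambda(\beta)-\beta\lambda}}{(1+\beta)(1+\beta\|p\|_2)}.$$

The numerator is a Chernoff bound, and $1+\beta$ is the usual correction to such a bound. The last factor comes from the constraint that the $K$ sample counts sum to $n$.

## 3 An Optimal DKW Inequality for Threshold Policies

We now match the lower bound and then draw two consequences for learning.

### 3.1 Domination by the Gaussian Limit

Let $C_n$ be the smallest constant such that
$$P(\sqrt nD_n^\pm>\lambda)\le C_n\,G_p(\lambda)$$
for every $K$, every distribution of $(H,B)$, and every $\lambda\ge0$. Theorem 1(b) says that $C_n>1$ for all $n$.

**Theorem 3.** *We have $\sup_nC_n<\infty$ and $\lim_{n\to\infty}C_n=1$.*

The proof has two steps. First, after Poissonization, we show that a suitable exponential moment of each level is at most its Brownian counterpart. The constant in this comparison is exactly one, so nothing is lost when we multiply over levels. Second, we convert exponential moments into tail probabilities. Either the first comparison has enough slack to finish the proof, or a local limit estimate applies.

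Let $G_p^*(\lambda)$ be the supremum of $P(\sqrt nD_n^\pm>\lambda)$ over all $n$ and all distributions with marginal $p$. This is the best possible right-hand side in an inequality of the DKW type.

**Corollary 4.**

*(a) We have $G_p\le G_p^*\le CG_p$ for a universal $C$. Moreover, $G_p^*(\lambda)/G_p(\lambda)\to1$ as $\lambda\to\infty$, uniformly in $K$ and $p$.*

*(b) For all $K$ and $\lambda\ge0$,*
$$\sup_pG_p^*(\lambda)\asymp\inf_{\beta\ge0}\frac{e^{\beta^2/8-\beta\lambda}\,\kappa(\beta^2/K)^K}{(1+\beta)(1+\beta/\sqrt K)}.$$

*(c) For all $\lambda\ge K$,*
$$\sup_pG_p^*(\lambda)\asymp K^{-1/2}(8\lambda^2/K)^{K-1}e^{-2\lambda^2}.$$

### 3.2 Consequences for Learning to Decide

The first step of the proof also gives a cruder bound with explicit constants.

**Proposition 5.** *For every $n$, every distribution and every $s\ge0$,*
$$P\Big(\sqrt nD_n^\pm>\sqrt{2/\pi}\,\sum_h\sqrt{p_h}+s\Big)\le e^{-2s^2}.$$
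*The constant $\sqrt{2/\pi}$ cannot be decreased, and the constant $2$ cannot be increased.*

Theorem 6 of CSG uses Eq. 1 to state an expected regret of $O(\sqrt{T\log T})$ over $T$ rounds whenever $\sqrt K<c\log T$. The last step of its proof drops a factor $K^{1/4}$. A standard hypercube argument, included for completeness, shows that the bound cannot hold uniformly in this range.

**Proposition 6.** *Let $K\le T$ and $u(a,y)=\mathbb I[a=y]$. Every full-feedback learner has expected regret at least $\sqrt{KT}/16$ on some perfectly aligned instance with $K$ human and $K$ AI confidence values.*

When $\sqrt K$ is proportional to $\log T$, this lower bound has order $\sqrt T\log T$.

## 4 Discussion and Limitations

**Constants.** The proof of Theorem 3 uses compactness. It gives neither a rate for $C_n\to1$ nor a numerical value for $\sup_nC_n$. When a numerical finite-sample guarantee is needed, Proposition 5 should be used.

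**Utilities.** Our lower bound applies directly to the utility estimate. Our upper bound, like Eq. 1, applies separately to the three probabilities from which that estimate is built. We have not determined the optimal tail of their combination under noisy labels.

**Monotonicity in both confidences.** CSG ask whether restricting to policies monotone in both confidences helps. By Theorem 1(a), it cannot improve a distribution-free DKW inequality. It may still help for particular joint distributions of $(H,B)$.

## 5 Conclusions

For threshold policies indexed by human confidence, the best DKW bound is the tail of the Gaussian limit, up to a factor that tends to one with the sample size. This holds uniformly in the number and the probabilities of the confidence levels. Unlike in the classical case, the factor is never exactly one.

## A Proofs

Positive constants $c,C$ may change from line to line. We write $W_2$ for the quadratic Wasserstein distance.

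### A.1 Proof of Theorem 1

(a) Take $Y\equiv0$, which is perfectly aligned and gives the stated identity. Given $H=h$, let $B$ be uniform on $[(K-h)/K,(K-h+1)/K]$.

Clipping $\ell(h)$ to this interval almost surely changes no decision. The clipped function is nonincreasing, so its policy is monotone in both confidences.

Map the $h$-th interval affinely onto $I_h$. Then $\sqrt nD_n^\pm$ is the continuous functional defining $Z_p$, applied to plus or minus the uniform empirical process. Donsker's theorem gives the limit, since $Z_p$ has a density (Eq. 4 below).

For each fixed $n$, rounding $B$ up to finer and finer grids recovers $D_n^\pm$ in the limit. Hence $G_p$ is also a lower bound for inequalities restricted to finitely many AI confidence values.

(b) Take $p_1=1/(2n)$. Then $|P_n(H=1)-p_1|\ge1/(2n)$ for every sample. Both $\{H=1\}$ and $\{H=2\}$ are threshold events, so $D_n^\pm\ge1/(2n)$ surely. However, $Z_p\le4\|\mathbb B\|_\infty$, so $G_p(\lambda)<1$ for every $\lambda>0$. Any $0<\lambda<1/(2\sqrt n)$ works. ∎

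### A.2 Proof of Theorem 2

We use two known facts about centered log-concave densities on $\mathbb R^2$ whose covariances lie between two fixed positive multiples of the identity.

- **(F1)** They satisfy $c\,\mathbb I[|z|\le c]\le f(z)\le Ce^{-c|z|}$ with common constants (Lovász and Vempala, 2007; Kim and Samworth, 2016).
- **(F2)** Every weak limit has a density of the same kind. The densities converge to it uniformly on closed sets of its continuity points (Schuhmacher et al., 2011).

Let $W$ be a standard Brownian motion on $[0,t]$, and put
$$S^\circ=\max W,\qquad X^\circ=-W(t),\qquad V^\circ=S^\circ+X^\circ/2.$$
By the reflection principle, $(V^\circ,X^\circ)$ has density
$$\frac{4v}{\sqrt{2\pi t^3}}\,e^{-2v^2/t}\,\mathbb I[|x|<2v].\tag{2}$$
Thus $2V^\circ/\sqrt t$ has the $\chi_3$ law, as in Pitman (1975). For $\theta\ge0$, integration gives $Ee^{\theta V^\circ}=e^{\theta^2t/8}\kappa(\theta^2t)$.

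Equivalently, $\kappa(\theta^2t)$ is the mean of $e^{\theta S^\circ}$ under drift $-\theta/2$. Write $e^{\theta S^\circ}=1+\theta\int_0^{S^\circ}e^{\theta y}dy$ and apply Girsanov's theorem at the hitting time of $y$. This gives
$$\kappa(\theta^2t)=1+\theta\,EM_t,\qquad M_t=\max_{s\le t}\big(W(s)+\theta s/2\big).\tag{3}$$

Let $\sigma(t)^2=t+\theta^2t^2$. Tilt Eq. 2 by $e^{\theta v}$, and let $\zeta^\circ_\tau$ be the vector $(V^\circ/\sqrt t,\,X^\circ/\sigma(t))$ under the tilted law, centered at its mean. Its law depends only on $\tau=\theta^2t$. Let $\zeta^\circ_\infty$ have independent coordinates, the first $N(0,1/4)$ and the second uniform on $[-1/2,1/2]$.

**Lemma 7.** *The map $\tau\mapsto\zeta_\tau^\circ$ is $W_2$-continuous on $[0,\infty]$. These laws are log-concave and have diagonal covariances between $cI$ and $CI$.*

*Proof.* Take $t=1$. The tilted density is log-concave and even in $x$. Under it, $V^\circ$ has density proportional to $v_+^2e^{-2(v-\sqrt\tau/4)^2}$, and $X^\circ/(4V^\circ)$ is independent of $V^\circ$ and uniform on $[-1/2,1/2]$. This description gives continuity, including at $\infty$. Compactness then gives the covariance bounds. ∎

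For any $n$ and $\beta\ge0$, put
$$\theta=\beta/\sqrt n,\qquad t_h=np_h,\qquad \tau_h=\theta^2t_h,\qquad\sigma^2=\sum_h\sigma(t_h)^2=n(1+\beta^2\|p\|_2^2).$$
Let $A_h=\operatorname{diag}(\sqrt{p_h},\sigma(t_h)/\sigma)$ and $\Sigma^\circ=\sum_hA_h\zeta^\circ_{\tau_h}$, with independent summands. Convolution preserves log-concavity and $\sum_hA_h^2=I$. Hence (F1) and (F2) apply to the density $f_{\beta,p}$ of $\Sigma^\circ$.

For independent Brownian motions on the intervals $[0,t_h]$, the law of $Z_p$ is that of $\sum_hV_h^\circ/\sqrt n$ given $\sum_hX_h^\circ=0$. Before conditioning, this sum has log-moment generating function $\Lambda$. Its tilted mean is therefore $\Lambda'(\beta)$, and $c\le\Lambda''\le C$ by Lemma 7. Undoing the tilt and conditioning shows that $Z_p$ has density
$$v\longmapsto\frac{\sqrt{2\pi}\;e^{\Lambda(\beta)-\beta v}}{\sqrt{1+\beta^2\|p\|_2^2}}\;f_{\beta,p}\big(v-\Lambda'(\beta),0\big).\tag{4}$$

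Integrate over $v>\lambda$. The upper bound in (F1) gives the upper bound of the theorem, for every $\beta$.

For the lower bound, let $\beta^*$ solve $\Lambda'(\beta^*)=\lambda$ if $\lambda>\Lambda'(0)$, and let $\beta^*=0$ otherwise. Integrate Eq. 4 with $\beta=\beta^*$ over $0<v-\Lambda'(\beta^*)<c$, and use the lower bound in (F1). ∎

Taking $\beta=0$ in Eq. 4 also shows that
$$Z_p-\Lambda'(0)\ \text{ has density at most }Ce^{-c|v|},\qquad\Lambda'(0)=\sqrt{2/\pi}\sum_h\sqrt{p_h}.\tag{5}$$

### A.3 Proof of Theorem 3

We first reduce to Poisson processes, then prove five lemmas about a single level, and finally combine the levels.

**Reduction.** By the quantile transformation within each level, it suffices to treat $B$ uniform and independent of $H$. Taking complements and replacing $B$ by $1-B$ shows that $D_n^+$ and $D_n^-$ then have the same law.

Under $P_r$, let $N$ be a Poisson process of rate $r$ on $[0,t]$, and put
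$$L(s)=s-N(s),\qquad S(s)=\sup_{v\le s}L(v),\qquad S=S(t),\qquad X=N(t)-t.$$
For independent rate-one processes on the intervals $[0,t_h]$, the variable $nD_n^-$ has the law of $\sum_hS_h$ given $\sum_hX_h=0$.

For $\theta>0$, define
$$\rho_-=\frac\theta{e^\theta-1},\qquad\rho_+=\rho_-e^\theta=\rho_-+\theta,\qquad\alpha=\frac{1-\rho_-}\theta,\qquad\gamma=\rho_+-1-\log\rho_+.$$
At $\theta=0$ we use the limits $\rho_\pm=1$, $\alpha=1/2$ and $\gamma=0$.

For $\theta>0$ we have $0<\alpha<1/2$, because $\rho_-+\rho_+=\theta\coth(\theta/2)>2$. Differentiation gives $(\log\rho_+)'=\alpha$ and $\gamma'=\alpha(1-\alpha)\theta$. Since $\alpha\to0$ as $\theta\to\infty$, it follows that
$$\gamma\le\theta^2/8,\qquad\text{and}\qquad\theta^2/8-\gamma\ge c(\theta_0)\,\theta^2\ \text{ for }\theta\ge\theta_0>0.\tag{6}$$

The likelihood ratios on $[0,t]$ are
$$dP_{\rho_+}/dP_1=\rho_+^Xe^{-\gamma t},\qquad dP_{\rho_-}/dP_{\rho_+}=e^{\theta L(t)}.$$
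Put
$$k=E_{\rho_+}e^{\theta S},\qquad dQ=k^{-1}e^{\theta S}dP_{\rho_+},\qquad V=S+\alpha X,\qquad\nu=\alpha(1-\alpha)\theta.$$

**Lemma 8.** *For complex $z_1,z_2$, let $\psi_1=\rho_+(e^{z_1}-1)-z_1$. Then*
$$k\,E_Qe^{z_1(S+X)+z_2S}=e^{t\psi_1}+(\theta+z_1+z_2)\int_0^te^{(t-s)\psi_1}\,E_{\rho_-}\big[L(s)_+e^{z_2L(s)}\big]\frac{ds}s.$$
*In particular, $k=1+\theta E_{\rho_-}S\ge1+\alpha\theta^2t$.*

*Proof.* The running supremum has derivative $\mathbb I[L(s)=S(s)]$ almost everywhere. With $z=\theta+z_1+z_2$, this gives
$$e^{zS}=1+z\int_0^te^{zL(s)}\,\mathbb I[L(s)=S(s)]\,ds.$$
Takács's ballot theorem states that $P(N(v)\le v\text{ for all }v\le s\mid N(s))=(1-N(s)/s)_+$. By time reversal,
$$P\big(L(s)=S(s)\mid N(s)\big)=L(s)_+/s.$$
Multiply the identity for $e^{zS}$ by $e^{z_1X}$ and take expectations under $P_{\rho_+}$. The increment after time $s$ contributes $e^{(t-s)\psi_1}$. The factor $e^{\theta L(s)}$ changes the rate before time $s$ to $\rho_-$. This proves the formula.

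The same derivative gives $E_rS=\int_0^tE_rL(s)_+\,ds/s$. Together with $E_{\rho_-}L(s)=\alpha\theta s$, this proves the last claim. ∎

Below we also write $\psi_2=\rho_-(e^{-z_2}-1)+z_2$, so that $E_{\rho_-}e^{z_2L(s)}=e^{s\psi_2}$.

**Lemma 9.** *For all $\theta\ge0$ and $t>0$, we have $k\le\kappa(\theta^2t)$ and $E_1S<\sqrt{2t/\pi}$. Moreover, for every $t_0$ there is $c>0$ such that, for $t\le t_0$ and $\theta\le c$,*
$$E_1S\le\sqrt{2t/\pi}-ct,\qquad k\le e^{-c\theta t}\kappa(\theta^2t).$$

*Proof.* By Eq. 3 and Lemma 8, the first two claims follow if $E_{\rho_-}S<EM_t$ for every $\theta\ge0$.

For $y\ge0$, the density of $M_r$ is
$$m_r(y)=e^{\theta y}\Big[\frac{2\phi(w)}{\sqrt r}-\theta\,\Phi(-w)\Big],\qquad w=\frac{y+\theta r/2}{\sqrt r}.$$
The bracket has derivative $-2y\phi(w)/r$ with respect to $w$. Hence $m_r(y+v)<e^{\theta v}m_r(y)$ for $v>0$.

Let $U(r,y)=E\max(y,M_r)$. For $r>0$, we have $U_y\in[0,1]$, $U_y(r,0)=0$ and $U_{yy}=m_r$. The backward equation is
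$$U_r=\tfrac\theta2(1-U_y)+\tfrac12m_r.$$
Under $P_{\rho_-}$, consider the process $L(s)+U(t-s,S(s)-L(s))$. It starts at $EM_t$ and ends at $S$. With $r=t-s$ and $y=S(s)-L(s)$, its drift is
$$\begin{aligned}
&1-U_y-U_r+\rho_-\big[U(r,y+1)-U(r,y)-1\big]\\
&\qquad=\big(\alpha-\tfrac12\big)\theta(1-U_y)+\rho_-\int_0^1(1-v)\,m_r(y+v)\,dv-\tfrac12m_r(y).
\end{aligned}$$
This is strictly negative, because $\rho_-\int_0^1(1-v)e^{\theta v}dv=\alpha\le1/2$. Apply Dynkin's formula up to time $t-\varepsilon$ and let $\varepsilon\downarrow0$, using $0\le U(\varepsilon,y)-y\le EM_\varepsilon$. We obtain $E_{\rho_-}S<EM_t$.

Next, $(\sqrt{2t/\pi}-E_1S)/t$ is continuous and positive in $t$. It tends to infinity as $t\downarrow0$, since $S\le t$. It is therefore at least some $c_0>0$ on $(0,t_0]$.

Deleting a point raises $S$ by at most one, so $E_{\rho_-}S\le E_1S+\theta t/2$. Eq. 3 gives $\kappa(\theta^2t)\ge1+\theta\sqrt{2t/\pi}$. For $\theta\le c_0$, it follows that $k\le\kappa(\theta^2t)-c_0\theta t/2$. Since $\kappa(\theta^2t)$ is bounded in this range, the last claim follows. ∎

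Write $\operatorname{po}(m;v)=e^{-v}v^m/m!$. The next lemma uses the martingale of Reeve (2024), with an explicit choice of its parameter.

**Lemma 10.** *Let $\theta>0$, let $m\ge0$ be an integer, and put $w=m-t$. For $y\ge\max(0,-w)$,*
$$e^{\theta y}P_{\rho_+}(S\ge y,\,X=w)\le\operatorname{po}\Big(m;\ m+\frac{y+\alpha w-\nu t}{1-\alpha}\Big).$$

*Proof.* Put $z=y+w\ge0$ and $\delta=z/((1-\alpha)\rho_-)$. We claim that
$$P(S\ge y\mid N(t)=m)\le(1+\delta/t)^me^{-\delta\rho_--z\theta}.$$
This is trivial for $z=0$, so assume $z>0$.

Given $N(t)=m$, the points are independent and uniform. Therefore $\mathcal M(s)=(1+\delta/(t-s))^{m-N(s)}$ is a martingale on $[0,t)$.

If $S\ge y$, then almost surely $L(s)=y$ for some $s<t$. At that time $m-N(s)=t-s+z$. With $\vartheta=\log(1+\delta/(t-s))$, we get
$$\log\mathcal M(s)=\delta\,\frac{\vartheta}{e^\vartheta-1}+z\vartheta.$$
The right side is convex in $\vartheta$. Its derivative at $\theta$ is $-\delta(1-\alpha)\rho_-+z=0$, so it is at least $\delta\rho_-+z\theta$. The maximal inequality proves the claim.

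Multiplying the claim by $e^{\theta y}\operatorname{po}(m;\rho_+t)$ gives the upper bound $\operatorname{po}(m;\rho_-(t+\delta))$. This equals the stated expression. ∎

Let $\zeta_{\theta,t}$ be the vector $(V/\sqrt t,\,X/\sigma(t))$ under $Q$, centered at its mean.

**Lemma 11.** *We have $W_2(\zeta_{\theta,t},\zeta^\circ_{\theta^2t})\to0$ as $\theta\to0$ and $t\to\infty$. For each $t_0$, the second moments of $\zeta_{\theta,t}$ are bounded over $t\le t_0$ and $\theta\le1$.*

*Proof.* The second claim follows from $V^2+X^2\le C(t^2+N(t)^2)$ and $dQ/dP_{\rho_+}\le e^{t_0}$.

For the first claim, we may assume that $\theta^2t\to\tau\in[0,\infty]$. By Lemma 7, it suffices to show convergence to $\zeta^\circ_\tau$.

Suppose that $\tau<\infty$. Under $P_1$, the pair $(S,X)/\sqrt t$ converges to its Brownian counterpart. Each of its exponential moments stays bounded, by Doob's inequality. The density $dQ/dP_1$ is proportional to $e^{\theta S+X\log\rho_+}$, where $\theta\sqrt t\to\sqrt\tau$ and $\sqrt t\log\rho_+\to\sqrt\tau/2$. Hence the tilted laws converge, together with their moments.

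Suppose that $\tau=\infty$. For real $u_1,u_2$, apply Lemma 8 with
$$z_1=\alpha u_1/\sqrt t+u_2/\sigma(t),\qquad z_2=u_1/\sqrt t-z_1.$$
Both are $o(\theta)$. Taylor expansion gives
$$t\psi_{1}=\nu\sqrt t\,u_1+\frac{u_1^2}8+\frac{u_2}2+o(1),\qquad t\psi_{2}=\nu\sqrt t\,u_1+\frac{u_1^2}8-\frac{u_2}2+o(1).$$
Changing the rate to $\rho_-e^{-z_2}$ gives
$$s^{-1}E_{\rho_-}\big[L(s)_+e^{z_2L(s)}\big]=e^{s\psi_2}\big[(\tfrac12+o(1))\theta+O(s^{-1/2})\big].$$
Substitute these into Lemma 8 and divide by the case $u_1=u_2=0$. We obtain
$$E_Q\exp\Big(u_1\frac{V-\nu t}{\sqrt t}+u_2\frac X{\sigma(t)}\Big)\to e^{u_1^2/8}\int_0^1e^{u_2(1/2-v)}dv.$$
The limit is the moment generating function of $\zeta^\circ_\infty$, which implies convergence in $W_2$. ∎

**Lemma 12.** *Let $\varphi(\xi,\omega)=E_Qe^{i\xi V+i\omega X}$ and $R^2=t\xi^2+\sigma(t)^2\omega^2$. For every $M\ge1$, there are $c,t_0>0$ such that*
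$$|\varphi(\xi,\omega)|\le(1+cR^2)^{-1/2}$$
*whenever $0<\theta\le c$, $t\ge t_0$, $|\xi|\le M\theta$ and $|\omega|\le\pi$.*

*Proof.* Constants may depend on $M$. We first show that $|\varphi|\le C/R$. Apply Lemma 8 with $z_j=i\omega_j$, where $\omega_1=\omega+\alpha\xi$ and $\omega_2=\xi-\omega_1$. With $\tau=\theta^2t$, we have $k\ge c(1+\tau)$ and $|\theta+z_1+z_2|\le C\theta$.

*Case $|\omega|\ge2M\theta$.* Here $\operatorname{Re}\psi_1\le-c\omega^2$. Since $E_{\rho_-}L(s)_+\le\theta s+\sqrt s$,
$$k|\varphi|\le e^{-ct\omega^2}+C\theta\int_0^te^{-c(t-s)\omega^2}(\theta+s^{-1/2})\,ds\le\frac{C(1+\tau)}{t\omega^2}.$$
Also $|\varphi|\le1$ and $R\le C(1+t\omega^2)$. Thus $|\varphi|\le C/R$.

*Case $|\omega|<2M\theta$.* Here $R\le C(1+\tau)$. The second central moment gives $E_{\rho_-}L(s)_-\le\sqrt s$. The fourth gives $E_{\rho_-}L(s)_-\le C/(\theta^3s)$ for $s\ge\theta^{-2}$. Hence
$$\int_0^\infty E_{\rho_-}L(s)_-\,\frac{ds}s\le \frac C\theta.$$
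Replacing $L(s)_+$ by $L(s)$ in Lemma 8 therefore changes its right side by $O(1)$. Moreover, $E_{\rho_-}[L(s)e^{z_2L(s)}]=s(1-\rho_-e^{-z_2})e^{s\psi_2}$ and $|1-\rho_-e^{-z_2}|\le C\theta$. It follows that
$$|\varphi|\le\frac C{1+\tau}+C|\mathcal I|,\qquad \mathcal I=\int_0^1e^{t((1-v)\psi_1+v\psi_2)}dv.$$
Since $\operatorname{Re}\psi_j\le-c\omega_j^2$, we have $|\mathcal I|\,(1+t\omega_1^2+t\omega_2^2)\le C$. Direct integration gives $|\mathcal I|\,t|\psi_1-\psi_2|\le2$. Finally, $\psi_1-\psi_2=i\theta\omega+O(\omega_1^2+\omega_2^2)$, so
$$R\le C\big(1+t\omega_1^2+t\omega_2^2+t|\psi_1-\psi_2|\big).$$
Again $|\varphi|\le C/R$.

This proves the lemma for $R\ge R_0:=2C$. For $R\le R_0$, note that $|\varphi|$ is the modulus of the characteristic function of $\zeta_{\theta,t}$ at a point of norm $R$. For a random vector $\zeta$ with an independent copy $\tilde\zeta$,
$$\frac{(1-|Ee^{i\langle u,\zeta\rangle}|^2)^{1/2}}{|u|}=\frac{\sqrt2}{|u|}\,\Big\|\sin\frac{\langle u,\zeta-\tilde\zeta\rangle}2\Big\|_{L^2}.$$
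This quantity is $W_2$-Lipschitz in $\zeta$, uniformly in $u$. For each $\zeta^\circ_\tau$, it is bounded below on $0<|u|\le R_0$, because $\zeta^\circ_\tau$ has a density and a nonsingular covariance. By Lemmas 7 and 11, a common lower bound holds for $\zeta_{\theta,t}$ when $\theta$ is small and $t$ is large. Thus $|\varphi|^2\le1-cR^2$ for $R\le R_0$. ∎

We now combine the levels.

**Setup.** Since $D_n^\pm\le1$ and $G_p(\lambda)\ge e^{-2\lambda^2}$, we have $1<C_n\le e^{2n}$. It therefore suffices to show that
$$\mathcal R:=P(\sqrt nD_n^->\lambda)/G_p(\lambda)$$
has limit superior at most one along any sequence $(n,p,\lambda)$ with $n\to\infty$. We pass to subsequences freely. In particular, we assume that $\Sigma^\circ$, for the value of $\beta$ in use, converges to a law with log-concave density $f$. Put $x=\lambda\sqrt n$.

We may also assume that one of the following holds.

- **(Sparse)** For some fixed $t_0,c>0$, we have $\sum_{t_h\le t_0}t_h\ge cn$.
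- **(Dense)** For every fixed $t_0$, we have $\sum_{t_h\le t_0}t_h=o(n)$.

Let $Q$ now denote the product of the tilted laws, and let $\Sigma=\sum_hA_h\zeta_{\theta,t_h}$. Suppose that (Dense) holds and $\theta\to0$. Coupling the centered summands independently and using Lemma 11 gives
$$W_2^2(\Sigma,\Sigma^\circ)\le\sum_h\|A_h\|^2\,W_2^2(\zeta_{\theta,t_h},\zeta^\circ_{\tau_h})\to0.\tag{7}$$
The same holds if one summand is omitted from both sums.

**Step 1: $G_p(\lambda)$ is bounded away from zero.** Use $\beta=\theta=0$. If $\lambda-\Lambda'(0)\to-\infty$, then $G_p(\lambda)\to1$ by Eq. 5 and we are done. Eq. 5 also excludes $\lambda-\Lambda'(0)\to+\infty$. So assume that $\lambda-\Lambda'(0)\to d\in\mathbb R$.

Adding a point cannot increase $\sum_hS_h$. Thus, for fixed $\varepsilon>0$, conditioning on $-\varepsilon\sqrt n\le\sum_hX_h\le0$ instead of $\sum_hX_h=0$ can only increase its tail. Therefore
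$$P(\sqrt nD_n^->\lambda)\le P\big(\Sigma_1>\lambda-\Lambda'(0)+\Delta-\varepsilon\ \big|\ -\varepsilon\le\Sigma_2\le0\big),$$
where $\Delta=\Lambda'(0)-n^{-1/2}\sum_hE_1S_h$. By Lemma 9, $\Delta\ge0$. The probability of the conditioning event tends to $\Phi(\varepsilon)-1/2$.

Under (Sparse), Lemma 9 gives $\Delta\ge c\sqrt n$. The variance of $\Sigma_1$ is bounded by Lemma 11, so $\mathcal R\to0$.

Under (Dense), Eq. 7 gives
$$\limsup P(\sqrt nD_n^->\lambda)\le\frac1{\Phi(\varepsilon)-1/2}\int_{-\varepsilon}^0\int_{d-\varepsilon}^\infty f(v,w)\,dv\,dw.$$
The origin is interior to the convex support of $f$, so $f$ is continuous at all but at most two points of the line $w=0$. By (F1) and dominated convergence, the right side tends to $\sqrt{2\pi}\int_d^\infty f(v,0)\,dv$ as $\varepsilon\downarrow0$. By Eq. 4 and (F2), this equals $\lim G_p(\lambda)$.

**Step 2: reduction to a local estimate when $G_p(\lambda)\to0$.** Use $\beta=\beta^*$. Since $\Lambda''\le C$, we have $\Lambda(\beta)-\beta\lambda\ge-C\beta^2$. The lower bound proved in Section A.2 then forces $\beta\to\infty$. By Eq. 4, (F1) and (F2),
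$$G_p(\lambda)=(1+o(1))\,\frac{\sqrt{2\pi}\,e^{\Lambda(\beta)-\beta\lambda}}{\theta\sigma}\,f(0,0),\qquad f(0,0)>0.$$
Changing measure in the Poisson representation gives
$$P(\sqrt nD_n^->\lambda)=\frac{e^{n\gamma-\beta\lambda}\prod_hk_h}{\operatorname{po}(n;n)}\,J,$$
where
$$J=E_Q\Big[e^{-\theta(\sum_hS_h-x)};\ \sum_hS_h>x,\ \sum_hX_h=0\Big].$$
By Stirling's formula,
$$\mathcal R=(1+o(1))\,\eta\,\frac{\theta\sigma\sqrt n\,J}{f(0,0)},\qquad\eta=e^{-n(\theta^2/8-\gamma)}\prod_h\frac{k_h}{\kappa(\tau_h)}.$$
Eq. 6 and Lemma 9 give $\eta\le1$. Also, $\theta\sigma\sqrt n\,J\le C\beta^2\sqrt n$.

If $\theta$ stays bounded away from zero, then $\eta\le e^{-c\beta^2}$ and $\beta\ge c\sqrt n$. If $\theta\to0$ and (Sparse) holds, then $\eta\le e^{-c\beta\sqrt n}$ by Lemma 9. In both cases, $\mathcal R\to0$.

It remains to prove, assuming (Dense) and $\theta\to0$, that
$$\limsup\theta\sigma\sqrt n\,J\le f(0,0).\tag{8}$$
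Let $t_1$ be the largest of the $t_h$. Assume that $\sigma(t_1)/\sigma\to q$ and $\sqrt{p_1}\to r$. Since $\sigma^2\le n(1+\tau_1)$, we have $r\le q$.

We will use the following smoothing. Suppose that $g\ge0$ is Lipschitz and $|g|+|g'|\le C/(1+v^2)$. For each $\varepsilon>0$, there is a function $\tilde g$ with compactly supported Fourier transform such that
$$g(v)+\frac\varepsilon{1+v^2}\le\tilde g(v)\le g(v)+\frac{3\varepsilon}{1+v^2}.\tag{9}$$
To obtain it, convolve $g+2\varepsilon/(1+v^2)$ with a sufficiently narrow rescaling of the probability density proportional to $(\sin v/v)^6$.

**Step 3: no level dominates ($q=0$).** By Lemma 7 and Lindeberg's theorem, $f$ is a centered Gaussian density.

By Eq. 9, the function $e^{-v}\mathbb I[v>0]$ has a majorant with integral at most $1+\varepsilon$ and Fourier transform supported in some $[-M,M]$. The sum $\sum_hX_h$ is an integer, and $\sum_hS_h=\sum_hV_h$ when it vanishes. Fourier inversion therefore gives
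$$\theta\sigma\sqrt n\,J\le\frac{1+\varepsilon}{(2\pi)^2}\int_{|u_1|\le M\beta,\ |u_2|\le\pi\sigma}\ \prod_h\big|\varphi_h(u_1/\sqrt n,u_2/\sigma)\big|\,du.$$

Eventually $|A_hu|^2\le|u|^2/8$ for all $h$. By (Dense), the levels covered by Lemma 12 eventually satisfy $\sum|A_hu|^2\ge|u|^2/2$. By concavity of the logarithm, their contribution to the product is at most
$$\prod(1+c|A_hu|^2)^{-1/2}\le(1+c|u|^2/8)^{-2}.\tag{10}$$
By Eq. 7 and dominated convergence, the integral tends to $\int|\hat f|=(2\pi)^2f(0,0)$. Letting $\varepsilon\downarrow0$ proves Eq. 8.

**Step 4: one level dominates ($q>0$).** Write $t=t_1$ and $\tau=\tau_1$. Then $\tau(1+\tau)=\theta^2\sigma(t)^2\ge c\beta^2$, so $\tau\to\infty$. Hence $q_n:=\theta t/\sigma\to q$ and $r_n:=\sqrt{t/n}\to r$. Let $S',X',V',\Sigma'$ denote the corresponding sums over $h\ge2$.

*The limit law.* For levels with $\tau_h>\sqrt\beta$, we may replace $\zeta^\circ_{\tau_h}$ by $\zeta^\circ_\infty$ at a total $W_2$ cost of $o(1)$. The other levels satisfy $\|A_h\|^2\le\tau_h(1+\tau_h)/\beta^2\to0$ uniformly. Their sum therefore has a centered Gaussian limit with diagonal covariance.

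Consequently, $\Sigma'$ converges to a pair $(\Xi_1,\Xi_2)$ of independent variables. The first is centered Gaussian, and the second is symmetric and log-concave. Either may be degenerate, but $\Xi_1$ is nondegenerate if $r=0$. Adding back the first level gives
$$f(0,0)=f_1(0)\,q^{-1}P(|\Xi_2|\le q/2),\tag{11}$$
where $f_1$ is the density of $N(0,\,r^2/4+\operatorname{Var}\Xi_1)$.

*A pointwise bound for the first level.* Conditioning on the other levels gives
$$J=k_1^{-1}E_QF(x-S',-X'),\qquad F(y,w)=e^{\theta y}P_{\rho_+}(S_1>y,X_1=w).$$
We need only consider $w$ for which $m=t+w$ is a nonnegative integer. Put $\bar y=\max(y,0,-w)$ and
$$v=\frac{y+\alpha w-\nu t}{\sqrt t},\qquad\bar v=\frac{\bar y+\alpha w-\nu t}{\sqrt t},\qquad d=\frac{\sqrt t\,\bar v}{1-\alpha}.$$
Since $S_1\ge\max(0,-X_1)$, Lemma 10 gives
$$F(y,w)\le e^{-\sqrt\tau(\bar v-v)}\operatorname{po}(m;m+d).$$
Stirling's bound and the inequality $s-\log(1+s)\ge s^2/(2+2|s|)$ give
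$$\operatorname{po}(m;m+d)\le\min\{1,(2\pi m)^{-1/2}\}\exp\Big(-\frac{d^2}{2(m+|d|)}\Big).$$

Fix $0<\varepsilon<1/2$, and first let $|w|\le(1/2+\varepsilon)\theta t$. Then $m/t\to1$ uniformly. So $\sqrt t\operatorname{po}(m;m+d)$ is bounded both by $Ce^{-c|\bar v|}$ and by $\phi(2\bar v)+o(1)$, uniformly. Since $\bar v\ge v$ and $\tau\to\infty$, the same two bounds hold for $\sqrt t\,F(y,w)$ with $v$ in place of $\bar v$. Thus, eventually,
$$\sqrt t\,F(y,w)\le\phi(2v)+\varepsilon/(1+v^2).$$

Now let $|w|>(1/2+\varepsilon)\theta t$. If $w>0$, then $\bar y\ge0$ gives $(1-\alpha)d\ge\alpha(w-(1-\alpha)\theta t)$. If $w<0$, then $\bar y\ge-w$ gives $d\ge|w|-\alpha\theta t$. In both cases, eventually $d\ge c_\varepsilon|w|$. It follows that
$$\sqrt t\,F(y,w)\le C_\varepsilon e^{-c_\varepsilon\tau}.$$
For $m\ge t/2$, this uses the factor $m^{-1/2}$. For $m<t/2$, the exponential factor is already at most $e^{-c_\varepsilon t}$.

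Apply Eq. 9 to $\phi(2v)$ to obtain $g_1$. Apply it to the trapezoid that equals one on $[-1/2-\varepsilon,1/2+\varepsilon]$ and vanishes outside $[-1/2-2\varepsilon,1/2+2\varepsilon]$ to obtain $g_2$. Eventually, for all $y$ and $w$,
$$\sqrt t\,F(y,w)\le g_1(v)\,g_2\big(w/(\theta t)\big)+C_\varepsilon e^{-c_\varepsilon\tau}.$$

*Averaging over the other levels.* By Lemma 8,
$$\frac{\theta\sigma\sqrt n}{k_1\sqrt t}\le\frac1{\alpha q_nr_n}=O(\sqrt\tau),$$
where we used $1/r_n\le\sigma/\sqrt t=\sqrt\tau/q_n$. Hence $\theta\sigma\sqrt n\,J\le(1+o(1))\sup\Psi_n+o(1)$, where
$$\Psi_n(z)=\frac2{r_nq_n}\,E\Big[g_1\Big(\frac{z_1-\Sigma'_1}{r_n}\Big)g_2\Big(\frac{z_2-\Sigma'_2}{q_n}\Big)\Big].$$
The Fourier transform of $\Psi_n$ is $2\hat g_1(r_nu_1)\hat g_2(q_nu_2)Ee^{i\langle u,\Sigma'\rangle}$. It converges pointwise, and it vanishes unless $|u_1|\le C_\varepsilon/r_n$ and $|u_2|\le C_\varepsilon$.

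If $r>0$, this region is bounded. If $r=0$, Lemma 12 applies throughout the region, since $|u_1|/\sqrt n\le C_\varepsilon/\sqrt t=o(\theta)$. The argument for Eq. 10, applied to the first coordinate alone, then bounds the transform by $C_\varepsilon(1+cu_1^2)^{-2}$.

In either case, the transforms converge in $L^1$, so $\Psi_n$ converges uniformly. Because $\Xi_1$ and $\Xi_2$ are independent, the limit is a product $\Psi^{(1)}(z_1)\Psi^{(2)}(z_2)$.

The function $2\phi(2v)$ is the $N(0,1/4)$ density, and $\Xi_2$ is symmetric and unimodal. Eq. 9 therefore gives
$$\sup\Psi^{(1)}\le f_1(0)+O(\varepsilon),\qquad\sup\Psi^{(2)}\le\frac{P\big(|\Xi_2|\le q(1/2+2\varepsilon)\big)+3\varepsilon}q.$$
Letting $\varepsilon\downarrow0$ and using Eq. 11 proves Eq. 8, and with it the theorem. ∎

### A.4 Proof of Corollary 4

(a) The event $\sqrt nD_n^\pm>\lambda$ is empty unless $n>\lambda^2$. Theorem 1 and the definition of $C_n$ therefore give
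$$1\le G_p^*(\lambda)/G_p(\lambda)\le\sup_{n>\lambda^2}C_n.$$
Now apply Theorem 3.

(b) With $s=\sqrt\tau/2$, differentiation gives $\kappa'(\tau)=\frac12(\Phi(s)+\phi(s)/s)$. This is positive and decreasing, so $\kappa$ and $\log\kappa$ are concave. The uniform $p$ thus maximizes $\Lambda(\beta)$ for every $\beta$, and it also minimizes $\|p\|_2$. Apply (a) and Theorem 2.

(c) Let $p$ be uniform. Concavity gives $0\le\kappa'(\tau)/\kappa(\tau)\le1/\tau$, so
$$0\le\Lambda'(4\lambda)-\lambda\le K/(2\lambda)\le1/2.$$
Since $\Lambda''\ge c$, we have $0\le4\lambda-\beta^*\le C$. The values of $\Lambda(\beta)-\beta\lambda$ at $\beta^*$ and at $4\lambda$ thus differ by $O(1)$.

By Section A.2, the infimum in (b) is attained at $\beta^*$ up to a universal factor. Its denominator is increasing in $\beta$, so it is also attained at $4\lambda$ up to a universal factor.

Finally, $\kappa(\tau)=2+\tau/2-2E(Z-s)_+^2$ for a standard normal $Z$. Hence $1+\tau/2\le\kappa(\tau)\le2+\tau/2$, and $\kappa(16\lambda^2/K)^K\asymp(8\lambda^2/K)^K$ for $\lambda\ge K$. The denominator at $4\lambda$ has order $\lambda^2/\sqrt K$, which gives the claim. ∎

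### A.5 Proof of Proposition 5

Reduce to uniform $B$ as in Section A.3. The ballot argument of Lemma 8 uses only that the points in $[0,s]$ are independent and uniform given their number. Thus
$$E[nD_n^-]=\sum_h\int_0^{t_h}E\big(s-\operatorname{Bin}(n,s/n)\big)_+\frac{ds}s.$$
A binomial law is dominated in convex order by the Poisson law with the same mean. By Lemma 9, the sum is at most $\sum_h\sqrt{2t_h/\pi}$. Changing one sample changes $D_n^-$ by at most $1/n$, so McDiarmid's inequality gives the bound.

For uniform $p$ and $K\to\infty$, Eq. 5 and Theorem 1(a) show that $\sqrt{2/\pi}$ cannot be decreased. The case $K=1$ with $s\to\infty$ shows that $2$ cannot be increased. ∎

### A.6 Proof of Proposition 6

Let $H$ be uniform and $B=1-H/K$. Put $\varepsilon=\sqrt{K/T}/8$. For signs $s_h\in\{-1,1\}$, set $P(Y=1\mid H=h)=1/2+\varepsilon s_h$. The $K$ contexts are pairwise incomparable. Extending the conditional probability by zero below this antidiagonal and by one above it gives perfect alignment.

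Flipping one sign changes the law of the full history by a Kullback–Leibler divergence of at most $16\varepsilon^2T/K=1/4$. By Pinsker's inequality, the total variation distance is below $1/2$. Averaged over uniform signs, each decision is therefore suboptimal with probability at least $1/4$. A suboptimal decision costs $2\varepsilon$, so some choice of signs gives expected regret at least $\varepsilon T/2=\sqrt{KT}/16$. ∎
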